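# A short convergence proof for symmetric rank-one methods with modified secant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narushima proved that a trust region method using the symmetric rank-one (SR1) update with a modified secant condition converges $(n+1)$-step Q-superlinearly, and Q-superlinearly if the steps are uniformly linearly independent. The assumptions are a Lipschitz Hessian, the usual bound on the SR1 denominator, bounded iterates and matrices, and a unique stationary point, at which the Hessian is positive definite. We give a short self-contained proof. One inequality shows that limits of consecutive error matrices have nested kernels, so that inaccurate steps can be counted by dimension. Under the same assumptions, this improves $n+1$ to $n$.

*AMS* 2020 *Mathematics Subject Classification.* 90C30, 90C53

*Key words and phrases.* Symmetric rank-one update, modified secant conditions, trust region method, superlinear convergence.

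## §1. Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x),\qquad x\in\boldsymbol R^n, \tag{1.1}$$

for a function $f$ with gradient $g$ and Hessian $H$. At an iterate $x_k$, a quasi-Newton method computes a trial step $s_k$ from $g_k=g(x_k)$ and a symmetric matrix $B_k$. The symmetric rank-one (SR1) method then changes $B_k$ by a symmetric matrix of rank one so that

$$B_{k+1}s_k=y_k,\qquad y_k=g(x_k+s_k)-g_k.$$

Conn, Gould and Toint [3] proved convergence of the SR1 matrices to the Hessian for uniformly linearly independent steps. Arguillère [1] carried their induction over to sequences of symmetric matrices. Without independence, Khalfan, Byrd and Schnabel [5] showed that $B_k$ is still accurate along most steps. From this, Byrd, Khalfan and Schnabel [2] derived $(n+1)$-step Q-superlinear convergence of a trust region method.

Narushima [7] extended these results to a class of methods, called MSR1, in which $y_k$ is perturbed. That analysis culminates in [7, Theorem 4.2], on the rate of the trust region method. Its proof starts from an induction that compares the secant data of pairs of iterations. It then adapts the quantitative estimate of [5, Lemma 3.2] and refers to Lemmas 2.2–2.6 and Theorem 2.7 of [2]. It also uses the global convergence theorem of [9] and the Dennis–Moré theorem [4].

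We prove all four theorems of [7], under the assumptions made there (A1–A6 below), without invoking any of these results. There are two simplifications. First, we measure every error against the Hessian at the solution, which reduces the comparison of pairs to an inequality for a single update (Lemma 3.1). Second, we pass to the limit before doing any linear algebra. The estimates for nearly dependent steps then give way to the fact that an increasing chain of nonzero subspaces of $\boldsymbol R^n$ grows at most $n-1$ times (Lemma 4.1). This also gives an $n$-step rate in place of the $(n+1)$-step rate.

Several ingredients come from earlier work. Lemma 3.1 uses symmetry as the induction step of [3] does (see also [1, Proposition 1]). For quadratic functions, the growth of the kernel of the error matrix is the classical hereditary property of SR1 [8, Section 6.2], and a version in terms of rank appears in [11]. The plan of counting accurate steps is due to [5]. Its use in a trust region, through a comparison of the error with the radius, follows [2]. Our proof of global convergence is a variant of standard arguments such as those of [9].

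Section 2 defines MSR1. Section 3 contains the basic inequality and the local results, and Section 4 proves the main theorem. The theorems carry the same numbers as their counterparts in [7]. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

## §2. The modified SR1 update

Fix a local solution $x_*$ of (1.1), write $H_*=H(x_*)$, and put

$$\varepsilon_{i,j}=\max_{i\le t\le j}\max\{\|x_t-x_*\|,\ \|x_t+s_t-x_*\|\}.$$

Starting from a symmetric $B_0$, MSR1 uses the update

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k},\qquad r_k=z_k-B_ks_k, \tag{2.1}$$

where $z_k$ is any vector such that, for a fixed $\tau\ge0$,

$$\|z_k-y_k\|\le\tau\varepsilon_{k,k}\|s_k\|. \tag{2.2}$$

Thus $B_{k+1}s_k=z_k$, and $\tau=0$ gives the ordinary SR1 update. Condition (2.2) was introduced in [7] to cover the secant conditions of [6, 10, 12] with suitable parameters.

**Assumption.**

**A1.** *$f$ is of class $C^2$ on $\boldsymbol R^n$, and $H$ has a Lipschitz constant $L>0$.*

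For $s_k\neq0$, we write

$$E_k=B_k-H_*,\qquad d_k=\frac{s_k}{\|s_k\|},\qquad a_k=\|E_kd_k\|,\qquad \delta_k=(L+\tau)\varepsilon_{k,k}.$$

On the segment from $x_k$ to $x_k+s_k$ we have $\|H-H_*\|\le L\varepsilon_{k,k}$. Integration along this segment and (2.2) give

$$\|y_k-H_*s_k\|\le\delta_k\|s_k\|,\qquad \|z_k-H_*s_k\|\le\delta_k\|s_k\|. \tag{2.3}$$

If $B_ks_k=-g_k$, then $g(x_k+s_k)=(y_k-H_*s_k)-E_ks_k$, which is the identity behind the Dennis–Moré condition [4]. Hence

$$B_ks_k=-g_k\quad\Longrightarrow\quad\|g(x_k+s_k)\|\le(a_k+\delta_k)\|s_k\|. \tag{2.4}$$

If $H_*$ is positive definite, Taylor's formula also shows that, near $x_*$,

$$\|x-x_*\|\asymp\|g(x)\|\asymp\sqrt{f(x)-f(x_*)}, \tag{2.5}$$

where $\asymp$ means that each side is at most a constant times the other.

## §3. Local analysis of MSR1

The local results use the following conditions.

**Assumption.**

**A2.** *For some $c_1>0$ and all $k$, we have $|r_k^Ts_k|\ge c_1\|r_k\|\|s_k\|>0$.*

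**A3.** *$x_k\to x_*$.*

**A4.** *There are $c_2>0$ and positive integers $k_0,m$ such that, for each $k\ge k_0$, some $n$ of the vectors $d_k,\dots,d_{k+m}$ form an invertible matrix $S_k$ with $\|S_k^{-1}\|\le1/c_2$.*

The next lemma is the only place where the update formula is used.

**Lemma 3.1.** *Under* A1 *and* A2, *for every $k$ and every unit vector $v$,*

$$\|E_{k+1}d_k\|\le\delta_k,\qquad \|E_{k+1}v\|\le\|E_kv\|+\frac{\|E_kv\|+\delta_k}{c_1}. \tag{3.1}$$

*Proof.* The first bound follows from (2.3), because $E_{k+1}s_k=z_k-H_*s_k$. Since $r_k=(z_k-H_*s_k)-E_ks_k$ and $E_k$ is symmetric, A2 and (2.3) give

$$\|(E_{k+1}-E_k)v\|=\frac{\|r_k\|\,|r_k^Tv|}{|r_k^Ts_k|}\le\frac{|(z_k-H_*s_k)^Tv-s_k^TE_kv|}{c_1\|s_k\|}\le\frac{\delta_k+\|E_kv\|}{c_1}.\qquad\square$$

Iterating the lemma gives convergence of the matrices.

**Theorem 3.1.** *Under* A1, A2 *and* A4, *for all $k\ge k_0$,*

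$$\|B_{k+m+1}-H_*\|\le\frac{2\sqrt n\,(L+\tau)}{c_2}\Big(1+\frac1{c_1}\Big)^m\varepsilon_{k,k+m}. \tag{3.2}$$

*Consequently, $B_k\to H_*$ if $x_k\to x_*$ and $s_k\to0$. In particular, this holds under* A3 *for the iteration $x_{k+1}=x_k+s_k$.*

*Proof.* Put $\delta=(L+\tau)\varepsilon_{k,k+m}$ and let $k\le j\le k+m$. By (3.1), the number $\|E_id_j\|+\delta$ is at most $2\delta$ for $i=j+1$. Each further update, up to $i=k+m+1$, multiplies it by at most $1+1/c_1$. So every column of $E_{k+m+1}S_k$ has norm at most $2(1+1/c_1)^m\delta$, and

$$\|E_{k+m+1}\|\le\|E_{k+m+1}S_k\|\,\|S_k^{-1}\|\le\frac{2\sqrt n}{c_2}\Big(1+\frac1{c_1}\Big)^m\delta.$$

If $x_k\to x_*$ and $s_k\to0$, then $\varepsilon_{k,k+m}\to0$. □

The condition $s_k\to0$ is implicit in [7], where $\varepsilon_{k,k+m}\to0$ is deduced from A3. For the trust region method, which may reject steps, we prove it in Theorem 4.1.

**Theorem 3.2.** *Let* A1–A4 *hold and let $H_*$ be positive definite. If $B_ks_k=-g_k$ and $x_{k+1}=x_k+s_k$ for all large $k$, then $x_k\to x_*$ Q-superlinearly.*

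*Proof.* Here $s_k\to0$, so $\delta_k\to0$, and $B_k\to H_*$ by Theorem 3.1. Thus $a_k\to0$ and $\|s_k\|=O(\|g_k\|)$. Now (2.4) gives $\|g_{k+1}\|=o(\|g_k\|)$, and (2.5) completes the proof. □

## §4. MSR1 in a trust region

The predicted reduction, the actual reduction and their ratio are

$$Pred_k=-g_k^Ts_k-\tfrac12s_k^TB_ks_k,\qquad Ared_k=f(x_k)-f(x_k+s_k),\qquad \rho_k=\frac{Ared_k}{Pred_k}.$$

The algorithm of [7], which is modeled on that of [2], can be written as follows.

**Algorithm TRMSR1.**

*Step 0.* Choose $x_0$, a symmetric $B_0$, and numbers $\Delta_0,\sigma_1,\sigma_2>0$, $0<\xi<0.1$ and $0<\tau_1<1<\tau_2$. Perform Steps 1–4 for $k=0,1,\dots$.

*Step 1.* Choose $s_k$ with $\|s_k\|\le\Delta_k$ and
$$Pred_k\ge\sigma_1\|g_k\|\min\{\Delta_k,\ \sigma_2\|g_k\|/\|B_k\|\},$$
in such a way that $B_ks_k=-g_k$ if $\|s_k\|<0.8\Delta_k$.

*Step 2.* If $\rho_k>\xi$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise reject it: $x_{k+1}=x_k$.

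*Step 3.* Set
$$\Delta_{k+1}=\begin{cases}\tau_2\Delta_k&\text{if }\rho_k>0.75\text{ and }\|s_k\|\ge0.8\Delta_k,\\ \tau_1\Delta_k&\text{if }\rho_k<0.1,\\ \Delta_k&\text{otherwise.}\end{cases}$$

*Step 4.* Compute $B_{k+1}$ by (2.1), whether or not the step was accepted.

We consider an infinite run of the algorithm. In particular, every $\rho_k$ is defined, so $Pred_k>0$ and $f(x_k)$ is nonincreasing.

**Assumption.**

**A5.** *The sequence $\{x_k\}$ is bounded, $x_*$ is the only stationary point of $f$, and $H_*$ is positive definite.*

**A6.** *The sequence $\{B_k\}$ is bounded.*

By A6 and Step 1, there is a constant $\kappa>0$ such that

$$Pred_k\ge\kappa\|g_k\|\min\{\Delta_k,\|g_k\|\}. \tag{4.1}$$

Taylor's formula gives $Ared_k-Pred_k=\frac12s_k^T(B_k-H(x_k+ts_k))s_k$ for some $t\in(0,1)$. Hence

$$|Ared_k-Pred_k|\le\tfrac12(a_k+\delta_k)\|s_k\|^2. \tag{4.2}$$

We begin with global convergence.

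**Theorem 4.1.** *Under* A1, A2, A5 *and* A6, *Algorithm TRMSR1 satisfies $x_k\to x_*$ and $s_k\to0$.*

*Proof.* We first show that $\{x_k\}$ converges. This is clear if $x_*$ is its only cluster point. Otherwise, take a cluster point $\bar x\ne x_*$ and a ball $U$ centered at $\bar x$ on which $\|g\|\ge\gamma>0$. By (4.1),

$$f(x_k)-f(x_{k+1})\ge\xi\kappa\gamma\min\{\|x_{k+1}-x_k\|,\gamma\}\qquad\text{if }x_k\in U.$$

Since $f(x_k)$ is nonincreasing and bounded below, the sum $\sum_{k:\,x_k\in U}\|x_{k+1}-x_k\|$ is finite. Choose $N$ such that both $\|x_N-\bar x\|$ and the tail of this sum from $N$ are less than half the radius of $U$. From $N$ on, the sequence stays in $U$. It therefore has finite length and converges.

It follows that $s_k\to0$ if only finitely many steps are rejected. If infinitely many are rejected, we claim that $\Delta_k\to0$, which again gives $s_k\to0$. Each rejection multiplies the radius by $\tau_1$, so the claim is clear if the radius is enlarged only finitely often. Otherwise it holds because each enlargement gives $\Delta_{k+1}\le\tau_2\|x_{k+1}-x_k\|/0.8\to0$, and the radius does not increase between enlargements.

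Finally, suppose that the limit is not $x_*$. Then $\|g_k\|\ge\gamma>0$ for large $k$, and so $Pred_k\ge\kappa\gamma\min\{\Delta_k,\gamma\}\ge\kappa\gamma\|s_k\|$ for large $k$. As $a_k$ and $\delta_k$ are bounded, (4.2) gives $\rho_k\to1$. Eventually, then, every step is accepted and the radius never decreases. So $f$ falls by at least a fixed positive amount at each iteration, which is impossible. □

In particular, $\delta_k\to0$. The next lemma takes the place of uniform linear independence.

**Lemma 4.1.** *Let* A1, A2 *and* A6 *hold, and let $\delta_k\to0$. For each integer $p\ge n$, there is a set $\mathcal G$ of indices such that $a_k\to0$ along $\mathcal G$, and any $p$ consecutive indices include at most $n-1$ outside $\mathcal G$.*

*Proof.* From each window $\{k,\dots,k+p-1\}$, discard $n-1$ indices $j$ with the largest values of $a_j$. Let $\mathcal G$ consist of the indices retained in at least one window. We only have to prove that $a_j\to0$ along $\mathcal G$.

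If this fails, then for some $\eta>0$, infinitely many windows contain $n$ indices with $a_j\ge\eta$, namely a retained index and the $n-1$ discarded ones. By A6, we can choose a subsequence of their starting points $k$ along which these $n$ indices occupy fixed positions in the window and

$$E_{k+i}\to\bar E_i,\qquad d_{k+i}\to\bar d_i\qquad(-1\le i\le p).$$

In the limit, (3.1) gives

$$\bar d_i\in\ker\bar E_{i+1},\qquad \ker\bar E_i\subseteq\ker\bar E_{i+1}\qquad(-1\le i<p).$$

The space $\ker\bar E_0$ contains the unit vector $\bar d_{-1}$. At each of the $n$ chosen positions $i\in\{0,\dots,p-1\}$ we have $\|\bar E_i\bar d_i\|\ge\eta$, so the inclusion is strict there. Hence $\dim\ker\bar E_p\ge n+1$, a contradiction. □

We can now prove the main theorem.

**Theorem 4.2.** *Under* A1, A2, A5 *and* A6, *the iterates of Algorithm TRMSR1 converge to $x_*$, and for every fixed $\ell\ge n$,*

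$$\|x_{k+\ell}-x_*\|=o(\|x_k-x_*\|). \tag{4.3}$$

*Thus the convergence is both $n$-step and $(n+1)$-step Q-superlinear. If* A4 *also holds, the convergence is Q-superlinear.*

*Proof.* By Theorem 4.1, $x_k\to x_*$, $s_k\to0$ and $\delta_k\to0$. The numbers $e_k=\sqrt{f(x_k)-f(x_*)}$ are nonincreasing, and $e_k\asymp\|g_k\|\asymp\|x_k-x_*\|$ for large $k$ by (2.5). Choose $p\ge n$ so large that

$$\theta=\tau_1^{-(n-1)}\tau_2^{-(p-n+1)}<1,$$

and take $\mathcal G$ from Lemma 4.1.

Along $\mathcal G$ we have $s_k^TB_ks_k=s_k^TH_*s_k+o(\|s_k\|^2)$. So there is a $\lambda>0$ such that $0<Pred_k\le\|g_k\|\|s_k\|-\lambda\|s_k\|^2$ for large $k\in\mathcal G$. For these $k$,

$$\lambda\|s_k\|\le\|g_k\|. \tag{4.4}$$

Then (4.1) gives $Pred_k\ge\kappa\lambda\min\{1,\lambda\}\|s_k\|^2$, and (4.2) gives $\rho_k\to1$ along $\mathcal G$. For large $k\in\mathcal G$, the step is therefore accepted, and there are two cases.

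(i) If $\|s_k\|<0.8\Delta_k$, then $\Delta_{k+1}=\Delta_k$ and $B_ks_k=-g_k$. By (2.4) and (4.4), $e_{k+1}=o(e_k)$ along these indices.

(ii) If $\|s_k\|\ge0.8\Delta_k$, then $\Delta_{k+1}=\tau_2\Delta_k$.

Put $h_k=e_k/\Delta_k$. In both cases, $h_{k+1}\le h_k/\tau_2$ for large $k\in\mathcal G$, while $h_{k+1}\le h_k/\tau_1$ for every $k$. Hence $h_{k+p}\le\theta h_k$ for all large $k$, and so $h_k\to0$. By (4.4), $\|s_k\|/\Delta_k=O(h_k)\to0$ along $\mathcal G$. Thus (i) holds for all large $k\in\mathcal G$.

Each set $\{k,\dots,k+n-1\}$ contains some $j=j(k)\in\mathcal G$. For $\ell\ge n$, monotonicity gives $e_{k+\ell}\le e_{j+1}=o(e_j)$ and $e_j\le e_k$. This proves (4.3).

If A4 holds, then $E_k\to0$ by Theorem 3.1. The same argument then applies with $\mathcal G$ equal to the set of all indices, and (i) gives $e_{k+1}=o(e_k)$. □

## §5. Concluding remarks

The update formula entered the analysis only through the two bounds (3.1). Iterating them gave convergence of the matrices under A4, and passing to the limit in them gave the count of inaccurate steps without A4. The gain from $n+1$ to $n$ arises because the update just before a window already supplies one kernel vector. The case $\tau=0$ covers the ordinary SR1 update under the same assumptions. The eventual nonsingularity of $B_k$, assumed in the second part of [7, Theorem 4.2], was not needed as a hypothesis.

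Because Lemma 4.1 uses compactness, it does not reproduce the explicit intermediate bounds of order $\varepsilon^{1/n}$ in [7, Lemmas 4.1 and 4.2]. None of the four theorems requires them.
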